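\documentclass[10pt,pra,letterpaper,twocolumn,floatfix]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Strongly Regular Graphs as Approximate Ground Spaces of Two-Body Hamiltonians without Auxiliary Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Outside a few degenerate families, no quadratic function of the edge variables has the labeled strongly regular graphs, SRGs for short, as its set of minimizers. We show that two-body quantum interactions overcome this obstruction without a single auxiliary qubit. For every parameter set on $N\ge4$ vertices and every accuracy $0<\varepsilon\le1/4$, we construct a two-body Hamiltonian on the $\binom N2$ edge qubits whose low-energy space lies below a constant gap and is $\varepsilon$-close to the span of all labeled SRGs. Its couplings are explicit and polynomially bounded in $N/\varepsilon$. More generally, for $N$ large in terms of $d$, every relabeling-invariant polynomial of degree $d$, restricted to the $k$-regular graphs, is approximated arbitrarily well by the low-energy part of such a Hamiltonian. Invariant quadratic functions, in contrast, are constant on these graphs. Outside the degenerate families the error cannot be removed, since the norm of the Hamiltonian must grow at least as $\varepsilon^{-2}$. The results concern representation and give no efficient search algorithm. The interactions are all-to-all and more general than those of the transverse-field Ising model, and for Conway's $99$-graph, which is encoded in $4851$ qubits, the couplings are far too large for hardware.
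\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A strongly regular graph, or SRG, with parameters $(N,k,\lambda,\mu)$ is a $k$-regular graph on $N$ vertices in which two distinct vertices have $\lambda$ common neighbors when they are adjacent and $\mu$ when they are not \cite{brouwer}. For a $k$-regular graph with adjacency matrix $A$, this amounts to
\begin{equation}\label{eq:srg}
A^2-(\lambda-\mu)A-(k-\mu)\mat I-\mu\mat J=0,
\end{equation}
with $\mat I$ the identity and $\mat J$ the all-ones matrix. For many parameter sets it is unknown whether a solution exists, the best known case being Conway's $(99,14,1,2)$ \cite{conway}.

To hand such a problem to a physical device, one writes its solutions as the ground states of a system with two-body interactions \cite{lucas}. For classical bits this is quadratic unconstrained binary optimization, or QUBO. Osorio, Andagana, Gonz\'alez, Czartowski and Goyeneche \cite{osorio} proved that no QUBO in the edge variables has the labeled SRGs as its minimizers, unless every $k$-regular graph is already a solution. They obtained an exact formulation with $\Theta(N^3)$ auxiliary variables by Rosenberg's method \cite{rosenberg}. For other functions and constraints, quantitative lower bounds on the number of auxiliary variables are known \cite{anthony,friedl}.

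Are auxiliary variables still unavoidable when the edge variables are qubits? The standard quantum constructions suggest that they are. Perturbative gadgets approximate many-body terms by two-body ones, but spend at least one new qubit on each term \cite{kkr,ot,jf,bh}. Chia, Hasegawa, Le Gall and Shen \cite{chia} recently reduced satisfiability to three-body Hamiltonians with a sublinear number of extra qubits, and pointed out that the usual gadgets lose this economy at locality two. Moreover, the diagonal of a two-body Hamiltonian is a QUBO, so the theorem of Ref.~\cite{osorio} excludes an exact quantum encoding as well.

We prove that the number of auxiliary qubits required is nevertheless zero, once an arbitrarily small error is allowed in the low-energy space. The same allowance does not help a classical model. The result holds for all parameters with $N\ge 4$, retains every labeling of every solution, and needs only polynomially large couplings. For large $N$ it is a special case of a general statement, namely that two-body Hamiltonians on the edge qubits reproduce every relabeling-invariant polynomial of bounded degree on the $k$-regular graphs. We know of no earlier auxiliary-free encoding of this kind.

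The proof finds its workspace inside the graph. In a regular graph, the edges at one vertex are determined by the remaining edges. We let the corresponding qubits fluctuate weakly about their correct values, and use the fluctuations to mediate interactions. Read in the conjugate basis, the same qubits supply uniformly random addresses, and a virtual violation of regularity looks up the edge stored at an address. In this way polylogarithmically many qubits serve all the terms of the polynomial, while still displaying their own edges when measured.

Several ingredients have precedents. Mediator qubits and the elimination of high-energy states come from Refs.~\cite{kkr,ot}, and our notion of simulation is a resolvent version of that of Bravyi and Hastings \cite{bh}. Working in memory that holds other data is familiar from quantum circuits \cite{barenco} and catalytic computation \cite{buhrman}. The selection of classically degenerate states by quantum fluctuations is known as order by disorder \cite{moessner}.

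Section~\ref{sec:results} states the results and shows that an error is unavoidable. Section~\ref{sec:borrow} explains how qubits are borrowed from the graph. Section~\ref{sec:short} gives a short construction that works for every $N\ge4$ with exponentially large couplings, and Sec.~\ref{sec:poly} gives the general construction with polynomial couplings. Section~\ref{sec:discussion} discusses the scope of the results, and Appendix~\ref{app:lemmas} proves the two perturbative lemmas.

\section{The SRG problem is an auxiliary-free two-body problem}
\label{sec:results}

\subsection{From quadratic energies to two-body Hamiltonians}

The vertices are $0,\dots,N-1$, and a \emph{slot} is an unordered pair of distinct vertices. Each slot $e$ carries one qubit, with computational value $x_e\in\{0,1\}$ and Pauli operators $X_e$, $Y_e$ and $Z_e=1-2x_e$. The labeled graphs thus form a basis of the Hilbert space $\cH$. We write $R$ for the set of $k$-regular graphs, $S\subseteq R$ for the solutions of Eq.~\eqref{eq:srg}, and $\Pi_S$ for the projector onto the span of $S$. Within $R$, the set $S$ is the zero set of the integer-valued quartic
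\begin{equation}\label{eq:quartic}
H_{\lambda\mu}=\sum_{i<j}\Big(\sum_{v\ne i,j}x_{i,v}x_{j,v}-\mu-(\lambda-\mu)x_{i,j}\Big)^2 .
\end{equation}

An operator is \emph{affine} if it is a real combination of the identity and single-qubit Pauli operators. It is \emph{two-body} if products of Pauli operators on two distinct qubits are also allowed. The product of two commuting affine operators is two-body, and the diagonal two-body operators are exactly the QUBO cost functions.

The classical obstruction is the following fact, which is Lemma~1 of Ref.~\cite{osorio}. A quadratic polynomial in the edge variables that is invariant under vertex relabeling depends only on the degree sequence, and is therefore constant on $R$.

Let $K$ be a Hermitian operator on a subspace $\cV\subseteq\cH$, with $K+1$ positive definite. We write $G(K)$ for $(K+1)^{-1}$ extended by zero to $\cH$, which assigns infinite energy to the states outside $\cV$. A second such operator $K'$ \emph{simulates} $K$ with error $\varepsilon$ if
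\begin{equation}
\|G(K')-G(K)\|\le\varepsilon
\end{equation}
in operator norm. Errors add along a chain of simulations. A function on $R$ is regarded as a diagonal operator on the span of $R$.

\subsection{Two-body terms suffice}

The following theorem is proved in Sec.~\ref{sec:poly}.

\begin{theorem}\label{thm:general}
For every $d\ge1$ there are constants $N_0(d)$ and $c(d)$ with the following property. Let $N\ge N_0(d)$, $R\neq\emptyset$ and $0<\varepsilon\le1/4$. Let $F$ be a relabeling-invariant polynomial of degree at most $d$ in the edge variables, with $F\ge0$ on $R$ and $|F|\le F_{\max}$ on all graphs, where $F_{\max}\ge1$. Then the restriction of $F$ to $R$ is simulated with error $\varepsilon$ by a two-body Hamiltonian on $\cH$ with coefficients bounded by $(NF_{\max}/\varepsilon)^{c(d)}$.
\end{theorem}

Small graphs are covered by a separate construction, given in Sec.~\ref{sec:short}. From now on $k,\lambda,\mu$ are integers between $0$ and $N-1$.

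\begin{proposition}\label{prop:short}
Let $N\ge4$, $R\ne\emptyset$ and $0<\varepsilon\le1/4$. There is a two-body Hamiltonian $H$ on $\cH$, with $H+1$ positive definite and coefficients bounded by $(N^{N^3}/\varepsilon)^{O(1)}$, such that $\|G(H)-\Pi_S\|\le\varepsilon$.
\end{proposition}

Together they give the main result.

\begin{theorem}\label{thm:srg}
There is an absolute constant $c$ with the following property. For all $(N,k,\lambda,\mu)$ with $N\ge4$ and all $0<\varepsilon\le1/4$, there is a two-body Hamiltonian $H$ on the $\binom N2$ edge qubits, built from these parameters alone and with coefficients bounded by $(N/\varepsilon)^c$, such that
\begin{enumerate}
\item[(i)] the spectrum of $H$ lies in $[-\varepsilon,\varepsilon]\cup[1,\infty)$;
\item[(ii)] the spectral projector $\Pi$ of $H$ for $[-\varepsilon,\varepsilon]$ satisfies $\|\Pi-\Pi_S\|\le\varepsilon$.
\end{enumerate}
\end{theorem}

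\begin{proof}
If $R$ is empty, take $H=1$. Otherwise it suffices to find $H$ with $\|G(H)-\Pi_S\|\le\varepsilon/2$. Indeed, every eigenvalue of $G(H)$ is then positive and within $\varepsilon/2$ of $0$ or $1$. This gives (i), and it also gives $\|\Pi-G(H)\|\le\varepsilon/2$, hence (ii).

For $N\ge N_0(4)$, apply Theorem~\ref{thm:general} with error $\varepsilon/4$ to $F=(4/\varepsilon)H_{\lambda\mu}$, whose restriction to $R$ satisfies $\|G(F)-\Pi_S\|\le\varepsilon/4$. For the finitely many smaller $N$, apply Proposition~\ref{prop:short} with error $\varepsilon/2$ and enlarge $c$.
\end{proof}

Thus $H$ has exactly $|S|$ low-lying levels. Measuring any state in their span yields an SRG with probability at least $1-\varepsilon^2$.

\begin{corollary}
For every $0<\varepsilon\le1/4$ there is an explicit two-body Hamiltonian on $4851$ qubits whose ground energy is at least $1$ if Conway's graph does not exist, and at most $\varepsilon$ if it does. In the second case, measuring any ground state yields the adjacency matrix of an $\mathrm{SRG}(99,14,1,2)$ with probability at least $1-\varepsilon^2$.
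\end{corollary}

\subsection{The error cannot be removed}

The averaging argument of Ref.~\cite{osorio} shows that off-diagonal terms and large couplings are both necessary. A similar trade-off between accuracy and gap is known for graph states \cite{vandennest}.

\begin{proposition}\label{prop:lower}
Let $\emptyset\ne S\ne R$ and $0<\varepsilon\le1/4$. A two-body Hamiltonian on $\cH$ satisfying (i) and (ii) is not diagonal, and has $\|H\|\ge1/(2\varepsilon^2)$.
\end{proposition}

\begin{proof}
The function $q(x)=\langle x|H|x\rangle$ is quadratic, so its average over relabelings is constant on $R$. Both $S$ and $R\setminus S$ are closed under relabeling, and therefore $\max_S q\ge\min_{R\setminus S}q$.

If $H$ were diagonal, then (ii) would force $\Pi=\Pi_S$, and this inequality would give $\varepsilon\ge1$. In general, (ii) gives $\|(1-\Pi)|x\rangle\|\le\varepsilon$ for $x\in S$ and $\|\Pi|x\rangle\|\le\varepsilon$ for $x\notin S$. Hence $\varepsilon+\varepsilon^2\|H\|\ge1-\varepsilon^2-\varepsilon^3$, which implies the bound.
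\end{proof}

This also locates the point at which the classical argument fails. A component of amplitude $\varepsilon$ is almost invisible in a measurement, yet it can carry an energy of order one.

\section{Borrowing qubits from the graph}
\label{sec:borrow}

Both constructions start from a nonnegative target $K_0$ and pass through a bounded number of operators $K_1,K_2,\dots$ on growing subspaces of $\cH$, each simulating the previous one. We keep the total error below $1$. Consequently $\|G(K_j)\|\le2$, that is, $K_j\ge-1/2$, at every step.

When a parameter is called large, or its inverse small, a fixed power of $N$, $1/\varepsilon$ and the previous coefficients is enough to make the error of that step at most $\varepsilon/20$. The final coefficients are therefore polynomial in $N$, $1/\varepsilon$ and the coefficients of $K_0$.

\subsection{Borrowed qubits}

Fix $2\le h\le N$ and call the vertices $0,\dots,h-1$ \emph{hosts}. The slots fall into three classes. The slots $\{0,v\}$ with $1\le v<h$ are \emph{borrowed}, the other slots containing a host are \emph{frozen}, and the slots containing no host form the \emph{core}. All our operators will be diagonal on the frozen slots.

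For $1\le v<h$ put
\begin{equation}
s_v=k-\sum_{u\ne0,v}x_{u,v},\quad a_v=x_{0,v}-s_v,\quad n_v=a_v^2 .
\end{equation}
The quantity $s_v$ is affine in the frozen slots, and it is the value that regularity prescribes for the slot $\{0,v\}$. Let $\hat x$ be $x$ with each borrowed entry $x_{0,v}$ replaced by $s_v$, and let $\hat Z_e=1-2\hat x_e$. These are affine operators that do not involve the borrowed qubits.

Let $\cH_0$ be the kernel of the nonnegative integer-valued quadratic
\begin{equation}
P_{\rm host}=\sum_{v=1}^{h-1}s_v(s_v-1)+\Big(\sum_{v=1}^{N-1}\hat x_{0,v}-k\Big)^2 .
\end{equation}
On $\cH_0$, the configuration $\hat x$ is a graph in which every host has degree $k$. There $n_v$ takes the values $0$ and $1$, which are exchanged by $X_v:=X_{0,v}$. We may thus label the basis of $\cH_0$ by $\hat x$ and the bits $n_v$. In this labeling each borrowed slot is an independent qubit. Its flip $X_v$ is affine, and its number operator $n_v$ is two-body.

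A borrowed qubit is \emph{at rest} if $n_v=0$. The graphs in $R$ are exactly the basis states of $\cH_0$ with $\hat x$ regular and all borrowed qubits at rest. In the intermediate subspaces, the borrowed qubits not yet in use are understood to be at rest.

\subsection{Elimination and mediators}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}. The first is a form of the standard elimination of high-energy states \cite{kkr,bh}.

\begin{lemma}\label{lem:elim}
Let $K\ge-1/2$ act on $\cV$, and let
\[
K'=\begin{pmatrix}A_0&B^\dagger\\ B&C\end{pmatrix}
\]
be Hermitian on $\cV\oplus\cV'$. Suppose that
\[
C\ge1/\theta,\quad\|C^{-1}B\|\le\theta,\quad\|A_0-B^\dagger C^{-1}B-K\|\le\theta,
\]
with $\theta>0$ below an absolute constant. Then $K'$ simulates $K$ with error $O(\theta)$.

In particular, let $P\ge0$ have integer eigenvalues and kernel $\cV$, and let $K$ be the compression of a Hermitian operator $W$ to $\cV$. For large $\Gamma$, the operator $W+\Gamma P$ simulates $K$ with error $O((1+\|W\|)^2/\Gamma)$.
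\end{lemma}

We refer to the last operation as \emph{imposing} $P$. The second lemma adjoins new qubits, which enter only through $n$ and $X$ and can therefore be borrowed.

\begin{lemma}\label{lem:med}
Let $K\ge-1/2$ act on $\cV$. Let the operators denoted by $\ell$ below be commuting Hermitian operators on $\cV$ of norm at most $b$. They need not commute with $W$.

(a) If $K=W+\ell^4$, adjoin one qubit, put $m=1$ and $r=4$, and let
\[
K'=W+8\eta^{-4}\big(2n+\eta X\ell+\tfrac12\eta^2\ell^2\big).
\]

(b) If $K=W+\sum_{\alpha=1}^m\ell_{\alpha1}\cdots\ell_{\alpha r}$ with $r$ a multiple of $4$, adjoin one qubit for each $\alpha$ and each $\omega\in\{\pm1\}^r$ with $\omega_1\cdots\omega_r=1$, and let
\[
K'=W+D+\Delta\sum_{\alpha,\omega}\Big(2n_{\alpha\omega}+\eta X_{\alpha\omega}\sum_{i=1}^r\omega_i\ell_{\alpha i}\Big).
\]
Here $\Delta>0$ and $D$ are given by Eq.~\eqref{eq:D}, and $D$ is a function of the squares $\ell_{\alpha i}^2$ only.

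In both cases, identify $\cV$ with the subspace in which the new qubits are at rest. Then $K'$ simulates $K$ with error at most $\theta\le1/4$ whenever $0<\eta\le[\theta/(m+b+\|W\|)]^{c_r}$, where $c_r$ depends only on $r$.
\end{lemma}

Constants are allowed among the factors in (b). A shorter product with an arbitrary real coefficient is treated by taking the coefficient as one factor and padding with ones.

\section{A short construction for every $N\ge4$}
\label{sec:short}

We now prove Proposition~\ref{prop:short}. Take $h=N$, so that the whole of row $0$ is borrowed and $\hat x$ is $k$-regular throughout $\cH_0$.

\subsection{Reduction to one equation}

Let $E$ be the left side of Eq.~\eqref{eq:srg}, evaluated at the adjacency matrix $\hat A$ of $\hat x$. It is a symmetric integer matrix with zero diagonal and $|E_{ij}|\le N$. Define the vector $w$ by
\[
w_i=\varepsilon^{-1}(N+1)^{\,i+2Ni^2},\qquad 0\le i<N .
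\]
The exponent $(i+j)+2N(i^2+j^2)$ determines the pair $\{i,j\}$. Hence the numbers $E_{ij}$ with $i<j$ multiply distinct powers of $N+1$ in the integer $\varepsilon^2w^TEw/2$. The lowest nonzero one is not divisible by $N+1$, so this integer vanishes only if $E=0$.

Let $\gamma=(\lambda-\mu)/2$, and let $\ell_0,\dots,\ell_{N-1}$ be the coordinates of $(\hat A-\gamma\mat I)w$, with $\ell_N=0$. They are affine in the frozen slots. Setting
\[
Q=\sum_i\ell_i^2,\quad Q_0=(k-\mu+\gamma^2)\|w\|^2+\mu\Big(\sum_iw_i\Big)^2,
\]
we have $Q-Q_0=w^TEw$. The target $K_0=(Q-Q_0)^2$ therefore vanishes on $S$ and is at least $4/\varepsilon^4$ on $R\setminus S$. In particular $\|G(K_0)-\Pi_S\|\le\varepsilon/2$.

\subsection{Squaring by a single excitation}

Put $t=\lceil N/2\rceil$ and $n=n_1+\dots+n_t$, and write $Y_v=Y_{0,v}$. Consider the two-body operator
\begin{align}
W_1={}&\eta^{-4}n+\eta^{-3}\sum_{v=1}^t(\ell_{2v-2}X_v+\ell_{2v-1}Y_v)\nonumber\\
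&+\eta^{-2}Q+\beta,\qquad \beta=Q_0^2-2Q_0Q .
\end{align}
Let $K_1$ be its compression to the states with $n\le1$. It splits into one block for each $\hat x\in R$, and in each block $Q$ and $\beta$ are numbers. In the notation of Lemma~\ref{lem:elim}, with $\cV$ given by $n=0$,
\[
A_0=\eta^{-2}Q+\beta,\quad C=\eta^{-4}+A_0,\quad B^\dagger B=\eta^{-6}Q .
\]
The last identity holds whatever the values $s_v$, because flipping qubit $v$ has squared amplitude $\eta^{-6}(\ell_{2v-2}^2+\ell_{2v-1}^2)$ in either direction. Consequently
\[
A_0-B^\dagger C^{-1}B=\beta+\frac{Q^2+\eta^2Q\beta}{1+\eta^2Q+\eta^4\beta}.
\]
For small $\eta$ this is close to $\beta+Q^2=K_0$, while $C$ is large and $\|C^{-1}B\|=O(\eta\sqrt Q)$. By Lemma~\ref{lem:elim}, $K_1$ simulates $K_0$.

It remains to enforce $n\le1$. Let $g=a_1+\dots+a_t$, which is affine and satisfies $|g|\le n$. The integer
\[
P=n-2g^2+g^4
\]
equals $n$ if $g=0$, equals $n-1$ if $|g|=1$, and is positive if $|g|\ge2$. Hence $P\ge0$, with equality exactly when $n\le1$, and we impose it. The only term of $W_1+\Gamma P$ that is not two-body is $\Gamma g^4$. We remove it by Lemma~\ref{lem:med}(a), using $\ell=\Gamma^{1/4}g$ and the borrowed qubit $t+1$, which exists because $N\ge4$.

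Finally, we impose the sum of $P_{\rm host}$ and the operators $n_v$ of all unused borrowed qubits. The result is a two-body Hamiltonian on $\cH$ that simulates $K_0$ with error at most $\varepsilon/2$. Since $w_i\le N^{O(N^3)}/\varepsilon$, its coefficients obey the stated bound. This proves Proposition~\ref{prop:short}.

\section{Invariant polynomials with polynomial couplings}
\label{sec:poly}

The exponential weights of Sec.~\ref{sec:short} come from packing all the equations into one. To prove Theorem~\ref{thm:general}, we instead sum the monomials of $F$ in superposition.

Take $h=\lfloor N/6\rfloor$. A \emph{register} is a set of fresh borrowed qubits, and its \emph{content} is the list of eigenvalues of their operators $X_v$, read as bits or as signs. A register at rest takes all contents with equal probability. By Lemma~\ref{lem:elim}, we may therefore replace a term of the Hamiltonian by any function of a new register whose average over the contents is that term, provided that we impose $\sum n_v$ over the register. Implied constants in this section may depend on $d$.

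\subsection{From the polynomial to single look-ups}

\paragraph*{Step 1. Averaging over vertex tuples.}
Expand $F$ in products of distinct variables $Z_e$. Each coefficient is bounded by $F_{\max}$, and by invariance it depends only on the isomorphism type of the corresponding set of slots. Hence
\begin{equation}
F=\sum_{J}c_J\sum_{\iota}\ \prod_{\{i,j\}\in J}Z_{\iota(i),\iota(j)},\quad|c_J|\le F_{\max}.
\end{equation}
Here $J$ runs over representatives of the graphs on $\{1,\dots,2d\}$ with at most $d$ edges, and $\iota$ runs over the injections of $\{1,\dots,2d\}$ into the vertex set.

Take a register of $p=2d\lceil\log_2N\rceil$ qubits, whose content $\xi$ lists $2d$ numbers $\iota(1),\dots,\iota(2d)$. If these are distinct vertices, put $e_{ij}(\xi)=\{\iota(i),\iota(j)\}$. Otherwise put $e_{ij}(\xi)=\{0,1\}$ for all $i,j$. Contents of the second kind contribute only powers of $\hat Z_{0,1}$. So there are explicit constants $\kappa_0,\kappa_1$ for which
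\begin{equation}\label{eq:F1}
F_1=2^p\sum_Jc_J\prod_{\{i,j\}\in J}\hat Z_{e_{ij}(\xi)}+\kappa_0+\kappa_1\hat Z_{0,1}
\end{equation}
has average $F(\hat x)$. Thus $K_1=F_1+\Gamma_1\sum n_v$, with $\Gamma_1$ large, simulates the restriction $K_0$ of $F$ to $R$.

\paragraph*{Step 2. Removing the products.}
There are only $O(1)$ products in Eq.~\eqref{eq:F1}. Their factors commute and have constant squares. Lemma~\ref{lem:med}(b) with $r=4d$ therefore applies with constant $D$, and gives
\begin{equation}\label{eq:K2}
K_2=W_2+T\sum_{j=1}^{L}\tau_j(\xi)\,\hat Z_{e_j(\xi)} .
\end{equation}
Here $T=\Delta\eta>0$ and $L=O(1)$, and $\xi$ now includes the content of the new qubits. Each $\tau_j$ is, up to sign, the operator $X$ of a new qubit, and each $e_j$ is one of the slot functions of Step~1. The remainder $W_2$ is a combination of $1$, $\hat Z_{0,1}$ and operators $n_v$ and $X_v$. It is two-body and does not act on the core.

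\subsection{Reading an edge through a virtual defect}

\paragraph*{Step 3. Addresses.}
Only core slots will be flipped, so each of the other slots needs a core slot through which it can be read. To a slot $\{i,j\}$ with $i<j$ and $i<h$ we assign the \emph{carrier}
\[
\{\,h+2i+(j\bmod2),\ \ 3h+\lfloor j/2\rfloor\,\}.
\]
This is a core slot because $h\le N/6$, and different slots have different carriers. For a core slot $e$, let $\rho_e=\hat Z_f$ if $e$ is the carrier of $f$, and let $\rho_e=1$ if $e$ is not a carrier. Each $\rho_e$ is affine in the frozen slots.

Consider a Boolean circuit with gates of fan-in at most two, whose inputs are $\xi$, three binary numbers $j,u,v$, and two signs $\sigma,y$. It accepts exactly when $1\le j\le L$, $u<v$, and one of the following holds.
\begin{enumerate}
\item The slot $e_j(\xi)$ is in the core and equals $\{u,v\}$, and $\sigma=-\tau_j(\xi)$.
\item The slot $e_j(\xi)$ is not in the core, its carrier is $\{u,v\}$, and $y=-\tau_j(\xi)$.
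\end{enumerate}
This test takes $O(1)$ comparisons, additions and selections of numbers with $O(\log N)$ bits, so $O(\log N)$ gates suffice.

Take a new register of $p'=O(\log N)$ qubits, whose content $\zeta$ consists of $j,u,v,\sigma,y$ and one bit for each gate. Let $\nu(\xi,\zeta)$ count the gate bits that disagree with the gate applied to its input bits, plus one if the output bit rejects. It is a polynomial of degree at most three with $O(\log N)$ monomials. Let $\chi=1$ if $\nu=0$, and $\chi=0$ otherwise. Define
\begin{equation}\label{eq:Phi}
\Phi=\chi\,(1+\sigma Z_{u,v})(1+y\rho_{u,v}),
\end{equation}
understood as zero when $\chi=0$.

Each input has a unique consistent assignment of gate bits. For each $j$, the accepted inputs fix $u,v$ and one of the two signs, and leave the other sign free. Summing over the free sign turns its factor in Eq.~\eqref{eq:Phi} into $2$, whence
\[
\sum_\zeta\Phi=2\sum_{j=1}^L\big(1-\tau_j(\xi)\hat Z_{e_j(\xi)}\big).
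\]
With $T'=2^{p'-1}T$, the average of $TL-T'\Phi$ over $\zeta$ is thus the second term of Eq.~\eqref{eq:K2}. It follows that $K_2$ is simulated by
\begin{equation}
K_3=W_3-T'\Phi,\quad W_3=W_2+TL+\Gamma_3\sum n_v ,
\end{equation}
where the sum is over the new register and $\Gamma_3$ is large.

\paragraph*{Step 4. The virtual defect.}
Up to this point $\hat x$ has been regular. For each vertex $i\ge h$ let $\delta_i$ be its degree minus $k$, and introduce the affine operators
\[
g=\tfrac12\sum_i\delta_i,\quad m_1=\sum_ii\,\delta_i,\quad m_2=\sum_ii^2\delta_i .
\]
On $\cH_0$, the graph $\hat x$ is regular exactly when $\delta=0$. Moreover $g$ is the number of edges of $\hat x$ minus $Nk/2$, which is an integer because $R\ne\emptyset$.

Call a configuration a \emph{defect} if $\delta$ has exactly two nonzero entries, both equal to $1$ or both equal to $-1$. Call it \emph{legal} if it is regular or a defect. We use three facts about flipping a core slot $e$.
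\begin{enumerate}
\item From a regular configuration, the flip creates a defect supported on the endpoints of $e$, whose sign is the value of $Z_e$ before the flip.
\item A defect is one flip away from at most one regular configuration, since its support determines $e$.
\item No flip connects two defects, since it changes $g$ by $\pm1$.
\end{enumerate}

For a large number $M$, put
\begin{align}
U=g^2\Big(1+M\Big[&\nu+(g-\sigma)^2+\big(m_1-\sigma(u+v)\big)^2\nonumber\\
&+\big(m_2-\sigma(u^2+v^2)\big)^2\Big]\Big).\label{eq:U}
\end{align}
This vanishes on regular configurations. A pair of numbers is determined by its sum and its sum of squares. Hence, on a defect, $U=1$ if $\chi=1$ and the defect has support $\{u,v\}$ and sign $\sigma$, and $U\ge M$ in every other case.

Let $K_4$ be the compression to the legal configurations of
\begin{equation}\label{eq:K4}
W_3+\Lambda^2U+\Lambda\sqrt{T'}\sum_{e\ \rm core}(\rho_e+y)X_e .
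\end{equation}
The last term is two-body, because $y$ is the operator $X$ of a borrowed qubit. We apply Lemma~\ref{lem:elim} to the splitting into regular configurations and defects. Here $A_0=W_3$ and, by the third fact, $C=\Lambda^2U+W_3$. Since $U\ge1$ on defects, for large $\Lambda$ we have
\[
C^{-1}=\Lambda^{-2}U^{-1}+O(\Lambda^{-4}\|W_3\|).
\]
We also have $\|B\|=O(\Lambda\sqrt{T'}N^2)$, so $\|C^{-1}B\|=O(\sqrt{T'}N^2/\Lambda)$.

By the second fact, $B^\dagger U^{-1}B$ is diagonal in $\hat x$, $\xi$ and $\zeta$. Write $U_e$ for the value of $U$ after flipping $e$. The first fact and the identity $(\rho_e+y)^2=2(1+y\rho_e)$ give
\begin{align*}
\Lambda^{-2}B^\dagger U^{-1}B&=T'\sum_{e\ \rm core}\frac{(\rho_e+y)^2}{U_e}\\
&=T'\chi\,\frac{1+\sigma Z_{u,v}}2\cdot2(1+y\rho_{u,v})\\
&\quad+O(T'N^2/M).
\end{align*}
The main term is $T'\Phi$. Therefore $A_0-B^\dagger C^{-1}B$ differs from $K_3$ by
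\[
O\big(T'N^2/M+T'N^4\|W_3\|/\Lambda^2\big),
\]
and $K_4$ simulates $K_3$ for large $M$ and $\Lambda$.

\subsection{Returning to two-body terms}

\paragraph*{Step 5. Mediating the address test.}
The only term of Eq.~\eqref{eq:K4} that is not two-body is $\Lambda^2U$. By Eq.~\eqref{eq:U}, it is a polynomial of degree at most eight, with $O(\log^4N)$ monomials, in $g,m_1,m_2$ and the operators $X_v$ of the qubits borrowed so far. These operators are affine and commute. We apply Lemma~\ref{lem:med}(b) with $r=12$, using $O(\log^4N)$ further borrowed qubits. The new couplings are two-body.

The correction $D$ is a function of $g^2$, $m_1^2$ and $m_2^2$, because all other factors have constant squares. It therefore does not see the sign of a defect. Let $D_0$ be its value on regular configurations, and $D_{ij}$ its value on defects supported on $\{i,j\}$. On all legal configurations,
\begin{equation}
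D=D_0+\sum_{h\le i<j}(D_{ij}-D_0)\,\delta_i\delta_j ,
\end{equation}
and the right side is quadratic in the edge variables. The resulting operator $K_5$ is thus the compression of a two-body operator $W_5$ to the legal configurations.

\paragraph*{Step 6. Enforcing legality.}
Consider the integer
\[
P=\sum_{i\ge h}\delta_i^2-3g^2+g^4 .
\]
If $g=0$, it is nonnegative and vanishes only for $\delta=0$. If $|g|=1$, it equals $\sum_i\delta_i^2-2$, which is nonnegative and vanishes exactly on defects. If $|g|\ge2$, it is positive. We impose $P$, and remove the term $\Gamma g^4$ of $W_5+\Gamma P$ by Lemma~\ref{lem:med}(a) with one more borrowed qubit. Finally, we impose the sum of $P_{\rm host}$ and the operators $n_v$ of the unused borrowed qubits.

The result is a two-body Hamiltonian on $\cH$. It was reached from $K_0$ by eight simulations, so the total error is less than $\varepsilon$. The construction borrows $O(\log^4N)$ qubits, a number independent of $\varepsilon$ and $F_{\max}$, and this is at most $h-1$ once $N\ge N_0(d)$. The factors $2^p$ and $2^{p'}$ are $N^{O(1)}$, and every step increases the coefficients polynomially. This proves Theorem~\ref{thm:general}.

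\section{Discussion and Conclusions}
\label{sec:discussion}

An invariant quadratic energy cannot distinguish two $k$-regular graphs. For large $N$, the low-energy part of a two-body quantum Hamiltonian on the same variables can be any invariant polynomial of bounded degree, to any accuracy. The need for auxiliary variables found in Ref.~\cite{osorio} thus belongs to classical and to exact encodings, and disappears for approximate quantum ones.

Theorem~\ref{thm:general} reaches beyond SRGs. Taking $F$ to count the cycles shorter than a fixed length encodes, for large $N$, the $k$-regular graphs of at least that girth. These include the incidence graphs of projective planes of large order $q$, obtained for girth six, $k=q+1$ and $N=2(q^2+q+1)$. Some restriction such as regularity is essential, however. If $R$ were replaced by the set of all graphs, letting $\varepsilon\to0$ would force $H\to F$ in norm, and $F$ would have to be quadratic.

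The results have three limitations. First, they say nothing about the time needed to reach the ground space, nor about whether Conway's graph exists. Our Hamiltonians conserve the frozen slots, so a search would require an additional driving term. Second, the constants are not practical. The value $N_0(4)$ furnished by the proof is far above $99$, so Conway's case relies on Sec.~\ref{sec:short}, whose weights have millions of digits. Third, we use all-to-all couplings of types $XZ$, $XX$ and $YZ$ in addition to $ZZ$.

Two questions remain open. One is whether the transverse-field Ising model alone can achieve Theorem~\ref{thm:srg}. The other is whether $H$ can itself be invariant under relabeling. Averaging our Hamiltonians does not settle this, because their large terms cancel only for the particular qubits that were borrowed.

\appendix

\section{Proofs of the perturbative lemmas}
\label{app:lemmas}

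\subsection{Proof of Lemma~\ref{lem:elim}}

Put $A'=A_0-B^\dagger C^{-1}B$ and
\[
\mathcal L=\begin{pmatrix}1&0\\C^{-1}B&1\end{pmatrix}.
\]
Then $K'=\mathcal L^\dagger(A'\oplus C)\mathcal L$ and $\|\mathcal L^{\pm1}-1\|\le\theta$. Hence
\[
K'+1=\mathcal L^\dagger\big[(K+1)\oplus(C+1)+\mathcal E\big]\mathcal L ,
\]
with $\mathcal E$ Hermitian of norm $O(\theta)$. The direct sum is at least $1/2$. For small $\theta$ the operator $K'+1$ is therefore positive definite, and its inverse is within $O(\theta)$ of $(K+1)^{-1}\oplus(C+1)^{-1}$. Since $\|(C+1)^{-1}\|\le\theta$, the first claim follows.

For $K'=W+\Gamma P$ we have $A_0=K$, $\|B\|\le\|W\|$ and $C\ge\Gamma-\|W\|$. When $\Gamma\ge2\|W\|$, the hypotheses hold with $\theta=2(1+\|W\|)^2/\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:med}}

Implied constants here depend only on $r$. For real $z$, the one-qubit operator $2n+zX$ has lowest eigenvalue
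\[
f(z)=1-\sqrt{1+z^2}=-\frac{z^2}2+\frac{z^4}8-\frac{z^6}{16}+\cdots .
\]
A rotation within $O(|z|)$ of the identity brings it to the form $f(z)+2\sqrt{1+z^2}\,n$. The function $f$ is even, and $f^{(r)}(0)>0$ when $r$ is a multiple of $4$.

In case (b), write $z_{\alpha\omega}=\eta\sum_i\omega_i\ell_{\alpha i}$ and define
\begin{equation}\label{eq:D}
\Delta=\frac{2^{1-r}\eta^{-r}}{f^{(r)}(0)},\quad
D=-\frac\Delta2\sum_{\alpha}\sum_{\omega\in\{\pm1\}^r}f(z_{\alpha\omega}).
\end{equation}
This sum runs over all sign patterns. It is unchanged when the sign of any one $\ell_{\alpha i}$ is reversed, so $D$ is a function of the squares.

The indicator of $\omega_1\cdots\omega_r=1$ is $(1+\omega_1\cdots\omega_r)/2$. Adding to $D$ the lowest energies of all the new qubits therefore gives
\begin{equation}\label{eq:parity}
\frac\Delta2\sum_\alpha\sum_{\omega\in\{\pm1\}^r}\omega_1\cdots\omega_r\,f(z_{\alpha\omega}).
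\end{equation}
The sum $\sum_\omega\omega_1\cdots\omega_r\,z_{\alpha\omega}^{\,j}$ vanishes for $j<r$, and equals $2^rr!\,\eta^r\ell_{\alpha1}\cdots\ell_{\alpha r}$ for $j=r$. By Taylor's theorem, the expression~\eqref{eq:parity} equals
\[
\sum_\alpha\ell_{\alpha1}\cdots\ell_{\alpha r}+O(m\eta^2b^{r+2}).
\]
In case (a), with $\Delta=8\eta^{-4}$, the corresponding quantity is
\[
\Delta\big[f(\eta\ell)+\tfrac12\eta^2\ell^2\big]=\ell^4+O(\eta^2b^6).
\]

In either case the operators $\ell$ commute, so the rotations can be performed separately in each of their joint eigenspaces. This defines a unitary $\mathcal U$ that commutes with every $\ell$ and satisfies $\|\mathcal U-1\|=O(m\eta b)$. We obtain
\[
\mathcal U^\dagger K'\mathcal U=K\otimes1+2\Delta\sum\sqrt{1+z^2}\,n+\mathcal E ,
\]
where the sum is over the new qubits and
\[
\|\mathcal E\|=O\big(m\eta b\|W\|+m\eta^2b^{r+2}\big).
\]
The middle term vanishes when all new qubits are at rest, and is at least $2\Delta$ on the orthogonal complement. The first term preserves this splitting and is at least $-1/2$. By Lemma~\ref{lem:elim}, $\mathcal U^\dagger K'\mathcal U$ simulates $K$ with error $O(\|\mathcal E\|+1/\Delta)$. Undoing the conjugation changes the resolvent by $O(m\eta b)$. The total error is at most $\theta$ under the stated condition on $\eta$, for a sufficiently large $c_r$. \qed

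\end{document}
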